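# Optimal Residual Decay for Adaptively Discretized Obstacle-Type Quasi-Variational Inequalities without Uniqueness or Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimality proofs for adaptive finite element methods rest on the stability of the problem being solved. Quasi-variational inequalities need not be stable and can have continua of solutions. We show that stability can be dispensed with if accuracy is measured by the best response residual and Dörfler marking is given a memory. We treat obstacle-type problems, including a thermoforming model, on polyhedral Lipschitz domains in dimension $d\in\{2,3\}$. The feedback is assumed continuous and bounded, with loads in $L^2$ and moulds in $H^2\cap H_0^1$. The method combines linear elements, Moreau–Yosida regularization and a primal-dual gap estimator with a data term. For sufficiently small marking and update parameters it reaches a residual of order $\tau$ with $O(\tau^{-d})$ elements, whichever discrete solution is selected in each step. The exponent is optimal, and a planar example shows that the bound fails without the memory.

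## 1 Introduction

Quasi-variational inequalities (QVIs) model constraints that move with the solution. Uniqueness and Lipschitz stability are known under smallness or concavity hypotheses [Wac19, CW21], but in general the solutions may form a continuum (cf. [ACHP24]). Stengl [Ste21] therefore proposed to regard a QVI as an equilibrium problem and to estimate the distance between an approximation and its own best response. Building on [BM20], that work derives primal-dual gap estimators for this residual. It also gives an algorithm that alternates between mesh refinement and updates of a regularization parameter. The experiments indicate optimal decay, but the convergence of the algorithm is not analysed. We ask whether an adaptive method can reduce the residual at the optimal rate when nothing is known about the solution set.

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded polyhedral Lipschitz domain. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$, $\|\cdot\|_1$ for the $H^1$-norm, $|v|_1:=\|\nabla v\|$ and $v^\pm:=\max(\pm v,0)$. A set as subscript restricts the integration. Consider the following problem.

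Seek $x=(u,T,\psi)\in X:=H_0^1(\Omega)\times H^1(\Omega)\times H_0^1(\Omega)$ such that
$$
\begin{aligned}
f(u)&\in-\Delta u+N_{K(\psi)}(u),\qquad K(\psi):=\{v\in H_0^1(\Omega):v\le\psi\},\\
kT-\Delta T&=g(\psi-u)\ \text{ in }\Omega,\qquad \partial_\nu T=0\ \text{ on }\partial\Omega,\\
\psi&=\Phi(u)+\varphi T .
\end{aligned}\tag{1}
$$
Here $N_{K(\psi)}$ is the normal cone. Throughout we assume:

**(A)** We have $k>0$ and $\varphi\in W^{2,\infty}(\Omega)\cap H_0^1(\Omega)$. The maps $f:H_0^1(\Omega)\to L^2(\Omega)$, $\Phi:H_0^1(\Omega)\to H^2(\Omega)\cap H_0^1(\Omega)$ and $g:\mathbb R\to\mathbb R$ are continuous, and for some $M>0$
$$\|f(u)\|+\|\Phi(u)\|_{H^2(\Omega)}+|g(s)|\le M\quad\text{for all }u,s.$$

For constant $f$ and $\Phi$, system (1) is the thermoforming model of [AHR19], with membrane $u$, temperature $T$ and mould $\psi$. For $\varphi=0$ it is an obstacle-type QVI with obstacle map $\Phi$.

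Let $O(f,\psi)$ solve the obstacle problem with fixed load $f$ and upper obstacle $\psi$. Let $G$ be the solution operator of $k-\Delta$ with Neumann conditions. The *best response operator* is
$$\mathcal B(u,T,\psi):=\big(O(f(u),\psi),\ Gg(\psi-u),\ \Phi(u)+\varphi T\big).$$
The solutions of (1), or *equilibria*, are its fixed points, and $\|x-\mathcal B(x)\|_X$ is the *residual*. Our main result concerns the algorithm of Section 4, started from a triangulation $\mathcal T_0$ as in Section 2.

**Theorem 1.** *Let (A) hold. There are constants $c_0,C>0$, depending only on $\mathcal T_0$, $k$ and $\varphi$, such that the following is true for all parameters $\theta,\kappa\in(0,c_0]$, all tolerances $\tau>0$ and every selection of discrete solutions.*

1. *The algorithm terminates, and its output satisfies $\|x_\tau-\mathcal B(x_\tau)\|_X\le C\tau$.*
2. *The final mesh satisfies $\#\mathcal T-\#\mathcal T_0\le C(M/\tau)^d$.*
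3. *As $\tau\to0$, the $X$-distance of $x_\tau$ to the solution set of (1) tends to zero.*

No smallness, monotonicity, Lipschitz continuity or nondegeneracy of the feedback is assumed, and the initial mesh may be coarse. The rate refers to the residual. It carries over to the error whenever the distance to the solution set is bounded by a multiple of the residual. Assertion 2 follows from a form of instance optimality, Theorem 8, which compares the adaptive mesh with any mesh that resolves the responses met during the run.

Rate optimality of adaptive methods goes back to [BDD04, Stv07, CKNS08] and is axiomatized in [CFPP14]; see [DS26] for arbitrary bulk parameters. This theory passes through linear convergence, which requires a quasi-orthogonality of successive discrete solutions. That property follows from uniform inf-sup stability [Fei22], but is lost when the discrete solutions can jump. For a fixed affine obstacle, optimal rates were proved in [CH15]. Instance optimality was obtained in [DKS16] for the planar Poisson problem. Non-residual estimators are usually treated through a local equivalence with a residual estimator [KS11, BDF+26], which is not at hand for a globally computed dual field. We know of no earlier rate for adaptive methods for QVIs, even under a contraction hypothesis.

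Our proof does not use linear convergence. It combines a comparison estimate in the spirit of [Stv07] with an accounting argument. The latter resembles the charging arguments for covering problems [BE81]. Indicators that depend on the refinement history also occur, in a different form, in tree approximation [BD04].

Section 2 introduces marking with memory and bounds the size of the resulting meshes. Section 3 proves the required estimate for the gap estimator, uniformly in the regularization parameter. Section 4 contains the algorithm, the proof of Theorem 1 and the counterexample.

## 2 Adaptive Refinement for Changing Problems

In this section $d\ge2$ is arbitrary. Let $\mathcal T_0$ be a conforming triangulation satisfying the matching condition of [Stv08]. Let $\mathbb T$ be the uniformly shape regular family of its conforming refinements by newest vertex bisection. We put $h_E:=|E|^{1/d}$ and $N(\mathcal T):=\#\mathcal T-\#\mathcal T_0$.

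Suppose that $\mathcal T_{\ell+1}$ is the coarsest conforming refinement of $\mathcal T_\ell$ in which the elements of $\mathcal M_\ell\subset\mathcal T_\ell$ are bisected. Then the closure estimate of [BDD04, Stv08] states
$$N(\mathcal T_L)\le C_{\rm cl}\sum_{\ell<L}\#\mathcal M_\ell .\tag{2}$$

For $\mathcal T^\circ\in\mathbb T$, let $\mathcal A(\mathcal T^\circ)$ be the set of all simplices that were bisected to obtain $\mathcal T^\circ$ from $\mathcal T_0$. It has $N(\mathcal T^\circ)$ members. Any other simplex of any mesh in $\mathbb T$ is contained in an element of $\mathcal T^\circ$.

Let $\mathcal U(\mathcal T^\circ)$ consist of all $E$ for which some mesh in $\mathbb T$ contains elements $E=E_0,E_1,\dots,E_4$ with $E_i\cap E_{i+1}\ne\emptyset$ and $E_4\in\mathcal A(\mathcal T^\circ)$. By shape regularity, $h_E$ is comparable to $h_{E_4}$, and $E$ lies within distance $Ch_{E_4}$ of $E_4$. For a given $E_4$, only boundedly many generations are therefore possible. Simplices of one generation do not overlap, so
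$$\#\mathcal U(\mathcal T^\circ)\le C_{\rm nb}N(\mathcal T^\circ).\tag{3}$$
The constants in (2) and (3) depend only on $\mathcal T_0$.

For numbers $\mu(E)\ge0$, $E\in\mathcal T$, and a set $\mathcal S$ of simplices we write
$$\mu(\mathcal S)^2:=\sum_{E\in\mathcal S\cap\mathcal T}\mu(E)^2,\qquad \mu:=\mu(\mathcal T).$$

**Definition 2 (Marking with memory).** Every simplex carries an account $c(E)$, which is zero when the simplex is created. Let $\theta\in(0,1)$ and indicators $\eta_\ell(E)\ge0$ on $\mathcal T_\ell$ with $\eta_\ell>0$ be given.

1. Order the elements by decreasing indicator. Let $\mathcal D_\ell$ be the shortest initial segment with $\eta_\ell(\mathcal D_\ell)^2\ge\theta\eta_\ell^2$, and let $t_\ell>0$ be its smallest indicator.
2. For every $E\in\mathcal T_\ell$, add $\min\{1,\eta_\ell(E)^2/t_\ell^2\}$ to $c(E)$.
3. Mark $\mathcal M_\ell:=\{E\in\mathcal T_\ell:c(E)\ge1\}$.

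The set $\mathcal D_\ell$ is the usual Dörfler set [Dör96], and it is contained in $\mathcal M_\ell$. In the following theorem the indicators of different steps need not be related in any way.

**Theorem 3.** *Let $\mathcal T^\circ\in\mathbb T$, $\beta\in(0,1]$ and $\theta\le\beta/2$. Let $\mathcal T_0,\dots,\mathcal T_L$ be generated by marking with memory from indicators with*
$$\eta_\ell(\mathcal U(\mathcal T^\circ))^2\ge\beta\,\eta_\ell^2>0\qquad\text{for all }\ell<L .$$
*Then $L\le N(\mathcal T_L)\le4\beta^{-1}C_{\rm cl}C_{\rm nb}\,N(\mathcal T^\circ)$.*

*Proof.* Write $\mathcal U:=\mathcal U(\mathcal T^\circ)$. The total amount paid into the accounts in step $\ell$ is at most $\eta_\ell^2/t_\ell^2$. The elements with $\eta_\ell(E)>t_\ell$ form a proper initial segment of $\mathcal D_\ell$, so they carry less than $\theta\eta_\ell^2$. Every other element receives exactly $\eta_\ell(E)^2/t_\ell^2$. Hence the members of $\mathcal U$ receive at least $(\beta-\theta)\eta_\ell^2/t_\ell^2$. This is at least the fraction $\beta/2$ of the payment of that step.

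An element is bisected as soon as its account reaches one, and single payments do not exceed one. Every account therefore stays below two. Consequently all payments together amount to at most $4\beta^{-1}\#\mathcal U$. A marked element has received at least one unit and is marked only once. Thus
$$\sum_{\ell<L}\#\mathcal M_\ell\le4\beta^{-1}\#\mathcal U,$$
and (2) and (3) give the upper bound. The lower bound holds since $\mathcal M_\ell\ne\emptyset$. ∎

A discrete equilibrium is the discrete solution of the problem obtained by freezing its own feedback. It is therefore enough to verify the hypothesis for one frozen problem at a time. For estimators of standard type this gives the following.

**Corollary 4.** *Let indicators $\eta_{\mathcal T}(x;E)$ be given for all $\mathcal T\in\mathbb T$ and all $x$ in some set. Assume that, with one constant $C_1\ge1$,*
$$\eta_{\widehat{\mathcal T}}(x)\le C_1\eta_{\mathcal T}(x),\qquad \eta_{\mathcal T}(x)\le C_1\big(\eta_{\mathcal T}(x;\mathcal T\setminus\widehat{\mathcal T})+\eta_{\widehat{\mathcal T}}(x)\big)\tag{4}$$
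*whenever $\widehat{\mathcal T}$ refines $\mathcal T$. Apply marking with memory, with $\theta\le1/(8C_1^2)$, to $\eta_\ell(E):=\eta_{\mathcal T_\ell}(x_\ell;E)$ for an arbitrary sequence $(x_\ell)$. If $\eta_\ell>2C_1^2\eta_{\mathcal T^\circ}(x_\ell)$ for all $\ell<L$, then*
$$N(\mathcal T_L)\le16C_1^2C_{\rm cl}C_{\rm nb}N(\mathcal T^\circ).$$

*Proof.* Let $\widehat{\mathcal T}\in\mathbb T$ be the overlay of $\mathcal T_\ell$ and $\mathcal T^\circ$. Then $\mathcal T_\ell\setminus\widehat{\mathcal T}\subset\mathcal A(\mathcal T^\circ)$, and (4) yields
$$\eta_\ell\le C_1\eta_\ell(\mathcal U(\mathcal T^\circ))+C_1^2\eta_{\mathcal T^\circ}(x_\ell).$$
Theorem 3 applies with $\beta=1/(4C_1^2)$. ∎

Condition (4) follows from the stability, reduction and discrete reliability axioms of [CFPP14] for the frozen problems. It holds, for example, for the residual estimator of the Poisson problem in any dimension and for any fixed polynomial degree, with $x$ the load. Quasi-orthogonality is not used.

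## 3 A Posteriori Theory

We return to (1). The notation $\lesssim$ hides constants that depend only on $\mathcal T_0$, $k$ and $\varphi$. For $\mathcal T\in\mathbb T$ with mesh-size function $h$, let $S^1(\mathcal T)$ be the space of continuous piecewise affine functions and $S_0^1(\mathcal T):=S^1(\mathcal T)\cap H_0^1(\Omega)$. Further, $I_{\mathcal T}$ is nodal interpolation, $\Pi_0$ is the elementwise mean, and $RT_0(\mathcal T)$ is the lowest order Raviart–Thomas space.

### 3.1 The Regularized Problem and the Gap Estimator

Given $\gamma>0$, seek $x_h=(u_h,T_h,\psi_h)\in S_0^1(\mathcal T)\times S^1(\mathcal T)\times S_0^1(\mathcal T)$ such that
$$
\begin{aligned}
(\nabla u_h,\nabla v)+(\lambda_h,v)&=(f(u_h),v)&&\text{for all }v\in S_0^1(\mathcal T),\\
(\nabla T_h,\nabla v)&=(r_h,v)&&\text{for all }v\in S^1(\mathcal T),\\
\psi_h&=I_{\mathcal T}(\Phi(u_h)+\varphi T_h),
\end{aligned}\tag{5}
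$$
where
$$w_h:=\psi_h-u_h,\qquad \lambda_h:=\gamma w_h^-,\qquad r_h:=g(w_h)-kT_h .$$
Testing the second equation with $T_h$ bounds $T_h$, and hence $\psi_h$. Testing the first with $w_h$ then gives
$$\|T_h\|_1+|w_h|_1+\gamma^{1/2}\|w_h^-\|\lesssim M.\tag{6}$$
Freezing $f$, $\Phi$ and $g$ and solving successively for $T_h,\psi_h,u_h$ defines a continuous map, whose range is bounded by the same argument. By Brouwer's theorem, (5) has a solution.

Fix any solution and write $f$ for $f(u_h)$. Let $p,q\in RT_0(\mathcal T)$ be the fields of least $L^2$-norm with
$$-\operatorname{div}p=\Pi_0(f-\lambda_h),\qquad -\operatorname{div}q=\Pi_0r_h,\qquad q\cdot\nu=0\text{ on }\partial\Omega .$$
These are mixed finite element solutions; note that $r_h$ has mean zero. Integration by parts shows that they also minimize $\|\nabla u_h-p\|$ and $\|\nabla T_h-q\|$ under the same constraints. We define
$$
\begin{aligned}
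\eta(E)^2:={}&\tfrac12\|\nabla u_h-p\|_E^2+\tfrac12\|\nabla T_h-q\|_E^2+\tfrac k2\|T_h-\Pi_0T_h\|_E^2\\
&+\tfrac\gamma2\|w_h^--\Pi_0w_h^-\|_E^2+(\Pi_0\lambda_h,w_h^+)_E+\delta(E)^2 .
\end{aligned}\tag{7}
$$
The first five terms are the primal-dual gap estimator of [Ste21]. The last is the data term
$$\delta(E):=h_E\|m\|_E,\qquad m:=|f|+|D^2\Phi(u_h)|+|g(w_h)|+|T_h|+|\nabla T_h| .$$
The effect of the regularization is measured by $\rho:=|w_h^-|_1$.

Responding to $x_h$ in one component after the other gives the functions
$$\widetilde T:=Gg(w_h),\qquad \widetilde\psi:=\Phi(u_h)+\varphi\widetilde T,\qquad w:=\widetilde\psi-O(f,\widetilde\psi)\ge0 .$$
For a second mesh $\mathcal T^\circ$ with mesh-size function $h^\circ$, set
$$\operatorname{app}(y;\mathcal T^\circ):=\min_{v\in S^1(\mathcal T^\circ)}|y-v|_1$$
and
$$\sigma(x_h;\mathcal T^\circ):=\operatorname{app}(w;\mathcal T^\circ)+\operatorname{app}(\widetilde T;\mathcal T^\circ)+\|h^\circ m\| .$$

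The next theorem shows that a fixed part of the estimator lies in $\mathcal U(\mathcal T^\circ)$ whenever $\sigma$ and $\rho$ are small compared with $\eta$.

**Theorem 5.** *Let (A) hold. There is $C_*\ge1$, depending only on $\mathcal T_0$, $k$ and $\varphi$, such that for all $\mathcal T,\mathcal T^\circ\in\mathbb T$, all $\gamma>0$ and every solution of (5),*
$$\eta+\|x_h-\mathcal B(x_h)\|_X\le C_*\big(\eta(\mathcal U(\mathcal T^\circ))+\sigma(x_h;\mathcal T^\circ)+\rho\big).\tag{8}$$
*In particular, $\|x_h-\mathcal B(x_h)\|_X\le C_*(\eta+\rho)$.*

### 3.2 Auxiliary Results

Let $\omega_E$ be the patch of elements touching $E$. Let $\omega_a$ and $\omega_\Gamma$ be the patches of elements containing a vertex $a$ and a face $\Gamma$. For $v\in S^1(\mathcal T)$ put
$$j(v;E):=h_E^{1/2}\|[\partial_\nu v]\|_{\partial E\cap\Omega}.$$
Define $j_N(v;E)$ likewise, with $\partial_\nu v$ on boundary faces included. We use four standard facts.

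**(F1)** The Scott–Zhang operator $\Pi:H^1(\Omega)\to S^1(\mathcal T)$ [SZ90] is linear and maps $H_0^1(\Omega)$ into $S_0^1(\mathcal T)$. It satisfies $\Pi y=y$ on $E$ if $y$ is affine on each element of $\omega_E$, and
$$\alpha(y;E):=h_E^{-1}\|y-\Pi y\|_E+|y-\Pi y|_{1,E}\lesssim|y|_{1,\omega_E}.$$

**(F2)** For $v\in S^1(\mathcal T)$ and $y\in H_0^1(\Omega)$, integration by parts and the trace inequality give
$$|(\nabla v,\nabla(y-\Pi y))|\lesssim\sum_Ej(v;E)\,\alpha(y;E).$$
For $y\in H^1(\Omega)$ the same holds with $j_N$.

**(F3)** Let $v\in S^1(\mathcal T)$, $p'\in RT_0(\mathcal T)$ and $y\in H^1(\Omega)$ with $\Delta y\in L^2(\Omega)$. Bubble functions and inverse estimates [Ver13] give, on an interior face $\Gamma$ of $E$,
$$h_E^{1/2}\|[\partial_\nu v]\|_\Gamma\lesssim|y-v|_{1,\omega_\Gamma}+\|h\Delta y\|_{\omega_\Gamma},\qquad h_E^{1/2}\|[\partial_\nu v]\|_\Gamma\lesssim\|\nabla v-p'\|_{\omega_\Gamma}.$$
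These hold on boundary faces as well if $\partial_\nu y=0$ and $p'\cdot\nu=0$, respectively.

**(F4)** Let $v$ be a Galerkin solution of the Poisson problem with piecewise constant load $r$ and homogeneous Dirichlet data. Patchwise equilibration [BS08] yields $p'\in RT_0(\mathcal T)$ with $-\operatorname{div}p'=r$ and
$$\|\nabla v-p'\|\lesssim\|hr\|+j(v).$$
For homogeneous Neumann data the same holds with $p'\cdot\nu=0$ and $j_N$.

Put $\mathcal R^0:=\mathcal T\cap\mathcal A(\mathcal T^\circ)$, and let $\mathcal R^{n+1}$ be the set of elements of $\mathcal T$ that touch an element of $\mathcal R^n$. Then $\mathcal R^4\subset\mathcal U(\mathcal T^\circ)$.

**Lemma 6.** *For all $y\in H^1(\Omega)$, $y_h\in S^1(\mathcal T)$ and numbers $\mu(E)\ge0$,*
$$\sum_{E\in\mathcal T}\mu(E)\,\alpha(y;E)\lesssim\mu(\mathcal R^1)\,|y-y_h|_1+\mu\cdot\operatorname{app}(y;\mathcal T^\circ).$$

*Proof.* By (F1), $\alpha(y;E)=\alpha(y-y_h;E)\lesssim|y-y_h|_{1,\omega_E}$. We use this for $E\in\mathcal R^1$. If $E\notin\mathcal R^1$, then each element of $\omega_E$ lies in an element of $\mathcal T^\circ$. Hence $\alpha(y;E)\lesssim|y-v|_{1,\omega_E}$ for every $v\in S^1(\mathcal T^\circ)$. The Cauchy–Schwarz inequality completes the proof. ∎

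For large $\gamma$, the multiplier $\lambda_h$ may concentrate near vertices. The following lemma lets us work with its elementwise integrals only. The averaging over balls in part (ii) follows [CN00]. Let $\phi_a$ be the hat function at $a$. For an interior vertex $a$ of $E$, put
$$J_a(v)^2:=\sum_{\Gamma\ni a}h_E\|[\partial_\nu v]\|_\Gamma^2 .$$

**Lemma 7.** *Let $v\in S^1(\mathcal T)$ and let $a$ be a vertex of $E\in\mathcal T$.*

*(i) If $v(a)=\min_Ev$, then $\int_Ev^-\le(d+1)\int_Ev^-\phi_a$.*

*(ii) If $a\in\Omega$ and $0\le y\in L^2(\Omega)$, then*
$$-v(a)\lesssim h_E^{1-d/2}\big(J_a(v)+h_E^{-1}\|y-v\|_{\omega_a}\big).$$

*(iii) If $a\in\Omega$ and $v(a)\le0$, then $|v|_{1,E}\lesssim J_a(v)+|v^-|_{1,\omega_a}$.*

*Proof.* (i) Let $a'$ be another vertex of $E$. Let $z\mapsto z^*$ be the volume preserving affine map of $E$ that exchanges $a$ and $a'$ and fixes the other vertices. Then
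$$v(z)-v(z^*)=(v(a)-v(a'))(\phi_a-\phi_{a'})(z).$$
Since $v(a)\le v(a')$,
$$\int_Ev^-(\phi_a-\phi_{a'})=\frac12\int_E\big(v^-(z)-v^-(z^*)\big)(\phi_a-\phi_{a'})(z)\,dz\ge0 .$$
Summation over $a'$ gives the claim.

For (ii) and (iii), let $b:=\nabla v|_E$ and $\zeta:=\|\nabla v-b\|_{L^\infty(\omega_a)}$. Tangential derivatives do not jump, so $\zeta\lesssim h_E^{-d/2}J_a(v)$. Moreover,
$$|v(z)-v(a)-b\cdot(z-a)|\le\zeta|z-a|\qquad\text{on }\omega_a.\tag{9}$$
The patch $\omega_a$ contains a ball $B$ with centre $a$ and radius comparable to $h_E$.

(ii) By (9), the mean of $v$ over $B$ differs from $v(a)$ by at most $Ch_E\zeta$. Since $y\ge0$, this mean is at least $-Ch_E^{-d/2}\|y-v\|_B$.

(iii) The claim is clear if $|b|\le4\zeta$. Otherwise (9) shows that $v<0$ on the part of $B$ where $b\cdot(z-a)<-\frac12|b||z-a|$. This is a fixed fraction of $B$, and $|\nabla v|\ge\frac34|b|$ there. Hence $h_E^{d/2}|b|\lesssim|v^-|_{1,B}$. ∎

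### 3.3 Proof of Theorem 5

Write $\sigma:=\sigma(x_h;\mathcal T^\circ)$ and
$$Y:=\eta(\mathcal R^4)+\sigma+\rho.$$
Outside $\mathcal R^0$ we have $h\le h^\circ$, so $\delta\le\delta(\mathcal R^0)+\|h^\circ m\|\le Y$. The second estimate in (F3) gives
$$j(u_h;E)+j_N(T_h;E)\lesssim\eta(\omega_E).\tag{10}$$

*Step 1: the temperature.* Let $e_T:=\|\widetilde T-T_h\|_1$. Since $\Delta\widetilde T=k\widetilde T-g(w_h)$, we have $\|h\Delta\widetilde T\|\lesssim\delta+e_T$. Thus $j_N(T_h)\lesssim e_T+Y$ by (F3). Galerkin orthogonality, (F2), Lemma 6 and (10) yield
$$
\begin{aligned}
e_T^2&\lesssim(r_h,\widetilde T-\Pi\widetilde T)-(\nabla T_h,\nabla(\widetilde T-\Pi\widetilde T))\\
&\lesssim\sum_E\big(\delta(E)+j_N(T_h;E)\big)\alpha(\widetilde T;E)\lesssim Ye_T+(e_T+Y)\sigma .
\end{aligned}
$$
Hence $e_T+j_N(T_h)\lesssim Y$.

*Step 2: the obstacle and the multiplier.* Put $\xi:=\psi_h-\widetilde\psi$ and $F:=-\Delta\widetilde\psi-f$. The product rule gives
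$$|\Delta\widetilde\psi|+|F|\lesssim m+|\widetilde T-T_h|+|\nabla(\widetilde T-T_h)|.$$
The elementwise interpolation estimate gives $|\psi_h-\Phi(u_h)-\varphi T_h|_1\lesssim\delta$. With Step 1 and (F3) we obtain
$$\|hF\|+|\xi|_1+j(\psi_h)\lesssim Y.\tag{11}$$

The function $w$ solves the obstacle problem with lower obstacle zero and load $F$. The Lewy–Stampacchia inequality [Rod87] states $F\le-\Delta w\le F^+$. Hence
$$-\Delta w=F+\lambda,\qquad 0\le\lambda\in L^2(\Omega),\qquad(\lambda,w)=0,\qquad|\Delta w|\le|F|.\tag{12}$$
By (5), its discrete counterpart satisfies
$$(\nabla w_h,\nabla v)=(F+\lambda_h,v)+(\nabla\xi,\nabla v)\qquad\text{for all }v\in S_0^1(\mathcal T).\tag{13}$$

Set
$$\Lambda(E):=h_E\|\Pi_0\lambda_h\|_E=h_E^{1-d/2}\int_E\lambda_h .$$
If $\Lambda(E)>0$, then $w_h|_E$ has a negative minimum at a vertex $a$, which must be interior. Lemma 7(i) and (5) give
$$\int_E\lambda_h\le(d+1)(\lambda_h,\phi_a)=(d+1)\big((f,\phi_a)-(\nabla u_h,\nabla\phi_a)\big).$$
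Integrating by parts, we find $\Lambda(E)\lesssim\delta(\omega_E)+j(u_h;\omega_E)$.

Let $D:=|w-w_h|_1$. The last estimate, together with (F3), (11) and (12), gives the first of the following bounds. Together with (10) and (11), it gives the second:
$$j(w_h)+j(u_h)+\Lambda\lesssim D+Y,\qquad j(w_h;\mathcal R^1)+\Lambda(\mathcal R^2)\lesssim Y.\tag{14}$$

*Step 3: proof of $D\lesssim Y$.* Let $e:=w-w_h^+=w-w_h-w_h^-$, so that $|e|_1\le D+Y$. By (12), $(\lambda,e)=-(\lambda,w_h^+)\le0$. Testing (12) with $e$ and (13) with $\Pi e$ gives
$$
\begin{aligned}
D^2-D\rho&\le(\nabla(w-w_h),\nabla e)\\
&\le(F,e-\Pi e)-(\nabla\xi,\nabla\Pi e)-(\nabla w_h,\nabla(e-\Pi e))-(\lambda_h,\Pi e).
\end{aligned}\tag{15}
$$
We bound each term on the right by $CY(D+Y)$. For the first two this follows from (F1) and (11).

For the third, note that $\alpha(e;E)\le\alpha(w;E)+\alpha(w_h^-;E)$. By (F2), Lemma 6 and (14), this term is bounded by a multiple of
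$$j(w_h;\mathcal R^1)\,D+j(w_h)(\sigma+\rho)\lesssim Y(D+Y).$$

Since $\lambda_hw_h=-\lambda_hw_h^-$, the last term equals
$$-(\lambda_h,\Pi w)+(\lambda_h,\Pi w_h^--w_h^-).\tag{16}$$
The function $\Pi w$ vanishes at boundary vertices. At an interior vertex $a$ of $E$ we apply Lemma 7(ii) with $v=\Pi w$ and $y=w$, followed by (F3) and (12). This gives
$$-\Pi w(a)\lesssim h_E^{1-d/2}\big(\alpha(w;\omega_E)+\|hF\|_{\omega_E}\big).$$
As $\lambda_h\ge0$, Lemma 6 and (14) yield
$$
\begin{aligned}
-(\lambda_h,\Pi w)&\lesssim\sum_E\Lambda(\omega_E)\,\alpha(w;E)+\Lambda\,\|hF\|\\
&\lesssim\Lambda(\mathcal R^2)\,D+\Lambda\cdot(\sigma+\|hF\|)\lesssim Y(D+Y).
\end{aligned}
$$
For the second part of (16), observe that
$$(\lambda_h,w_h^-)_E=\gamma\|w_h^-\|_E^2\ge\gamma\|\Pi_0w_h^-\|_E^2=(\lambda_h,\Pi_0w_h^-)_E .$$
An inverse estimate, (F1) and the Poincaré inequality therefore give
$$(\lambda_h,\Pi w_h^--w_h^-)_E\le\|\Pi w_h^--\Pi_0w_h^-\|_{L^\infty(E)}\int_E\lambda_h\lesssim\Lambda(E)\,|w_h^-|_{1,\omega_E}.$$
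The sum over $E$ is at most $C\Lambda\rho\lesssim Y(D+Y)$.

Thus (15) implies $D^2\lesssim Y(D+Y)$. With (14) we conclude
$$D+j(w_h)+j(u_h)+\Lambda\lesssim Y.\tag{17}$$

*Step 4: the estimator.* Let $\bar u\in S_0^1(\mathcal T)$ be the Galerkin solution for the load $\Pi_0(f-\lambda_h)$. For $v\in S_0^1(\mathcal T)$,
$$(\nabla(u_h-\bar u),\nabla v)=(f-\lambda_h,v-\Pi_0v)\lesssim(\delta+\Lambda)|v|_1 .$$
Hence $|u_h-\bar u|_1\lesssim Y$, and $j(\bar u)\lesssim j(u_h)+|u_h-\bar u|_1\lesssim Y$. By (F4) and the minimality of $p$, we get $\|\nabla u_h-p\|\lesssim Y$. The same argument with the load $\Pi_0r_h$ and Step 1 gives $\|\nabla T_h-q\|\lesssim Y$. Also $\|T_h-\Pi_0T_h\|\lesssim\delta$.

The fourth and fifth terms in (7) vanish unless $w_h(a)<0$ at some vertex $a$ of $E$, which is then interior. In that case both $w_h^+$ and $|w_h^--\Pi_0w_h^-|$ are at most $\operatorname{diam}(E)|\nabla w_h|$ on $E$. Using
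$$\gamma\|w_h^--\Pi_0w_h^-\|_E^2=(\lambda_h,w_h^--\Pi_0w_h^-)_E$$
and Lemma 7(iii), we bound the two terms by a multiple of
$$\Lambda(E)\,|w_h|_{1,E}\lesssim\Lambda(E)\big(j(w_h;\omega_E)+|w_h^-|_{1,\omega_E}\big).$$
By (17), their sum over $E$ is at most $CY^2$. Altogether $\eta\lesssim Y$.

*Step 5: the residual.* Its second and third components were bounded in Steps 1 and 2. Let $P$ be the metric projection of $(H_0^1(\Omega),|\cdot|_1)$ onto the nonnegative functions. Then
$$O(f,\psi)=\psi-P(\psi-(-\Delta)^{-1}f),$$
so $O$ is Lipschitz continuous on $H^{-1}(\Omega)\times H_0^1(\Omega)$. Since $u_h-O(f,\widetilde\psi)=\xi+w-w_h$, we obtain
$$|u_h-O(f,\psi_h)|_1\le D+3|\xi|_1\lesssim Y.$$
This proves (8). The last assertion follows by letting $\mathcal T^\circ$ run through uniform refinements, along which $\sigma\to0$. ∎

## 4 Application to Quasi-Variational Inequalities

### 4.1 Joint Mesh and Parameter Update

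**Algorithm.** Let $\tau,\gamma>0$ and $\theta,\kappa\in(0,1)$ be given, and set $\mathcal T:=\mathcal T_0$. Repeat the following steps.

1. Compute any solution $x_h$ of (5), the indicators (7) and $\rho$.
2. If $\eta+\rho\le\tau$, return $x_\tau:=x_h$ and $\mathcal T$.
3. If $\rho>\kappa\eta$, replace $\gamma$ by any number not smaller than $2\gamma$. Otherwise refine $\mathcal T$ by marking with memory.

The method differs from that of [Ste21] in four respects. The whole obstacle is interpolated, the estimator contains a data term, the update of $\gamma$ is triggered by $\rho$, and the marking has a memory. We put $c_0:=1/(8C_*^2)$.

**Theorem 8 (Instance optimality).** *Let (A) hold and $\theta,\kappa\in(0,c_0]$. Let $x_0,\dots,x_{L-1}$ be the discrete solutions at which the first $L$ refinements are made, and let $\mathcal T_L$ be the resulting mesh. Then*
$$L\le N(\mathcal T_L)\le16C_*^2C_{\rm cl}C_{\rm nb}\,N(\mathcal T^\circ)$$
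*for every $\mathcal T^\circ\in\mathbb T$ with $\sigma(x_\ell;\mathcal T^\circ)\le c_0\tau$ for all $\ell<L$.*

*Proof.* At a refinement we have $\rho\le\kappa\eta$ and $\eta+\rho>\tau$, so $\eta>\tau/2$. Hence $C_*\rho\le\eta/4$ and $C_*\sigma\le\tau/8\le\eta/4$. Now (8) gives $\eta\le2C_*\eta(\mathcal U(\mathcal T^\circ))$. Theorem 3 applies with $\beta=1/(4C_*^2)$. ∎

The mesh $\mathcal T^\circ$ may be chosen with knowledge of the whole run. To obtain a rate we use one mesh that serves all possible responses. Such graded meshes are classical, and a proof for bisection meshes is given in the appendix.

**Lemma 9.** *Let $d\in\{2,3\}$. For every $\varepsilon>0$ there is $\mathcal T^\circ\in\mathbb T$ with $N(\mathcal T^\circ)\lesssim\varepsilon^{-d}$ and $h^\circ\lesssim\varepsilon$ such that*
$$\operatorname{app}(y;\mathcal T^\circ)\lesssim\varepsilon\|\Delta y\|$$
*for all $y\in H^1(\Omega)$ with $\Delta y\in L^2(\Omega)$ and either $y=0$ or $\partial_\nu y=0$ on $\partial\Omega$.*

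*Proof of Theorem 1.* By (A), (6) and (12), every discrete solution, on every mesh and for every $\gamma$, satisfies
$$\|m\|+\|\Delta\widetilde T\|+\|\Delta w\|\lesssim M.$$
Apply Lemma 9 with $\varepsilon$ a small multiple of $\tau/M$. This gives one mesh with $N(\mathcal T^\circ)\lesssim(M/\tau)^d$ and $\sigma(x_h;\mathcal T^\circ)\le c_0\tau$ for all discrete solutions. By Theorem 8 there are only finitely many refinements, and the bound in assertion 2 holds.

Suppose that $\gamma$ were updated infinitely often on one mesh. By (6), the functions $w_h$ stay bounded in a finite-dimensional space, and all their accumulation points are nonnegative. Since $v\mapsto v^-$ is continuous on $H^1(\Omega)$, it follows that $\rho\to0$. But each update requires $\rho>\kappa\eta$ and $\eta+\rho>\tau$, hence $\rho>\kappa\tau/(1+\kappa)$. This is a contradiction. The algorithm therefore terminates, and Theorem 5 gives assertion 1.

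For assertion 3, let $(u_i,T_i,\psi_i)$ be outputs for tolerances $\tau_i\to0$. Their residuals tend to zero. The operator $G:L^2(\Omega)\to H^1(\Omega)$ is compact, so a subsequence of $(T_i)$ converges. By the compact embedding $H^2(\Omega)\hookrightarrow H^1(\Omega)$, a further subsequence of $(\psi_i)$ converges. By the compact embedding $L^2(\Omega)\hookrightarrow H^{-1}(\Omega)$ and the continuity of $O$, the same holds for $(u_i)$. Since $\mathcal B$ is continuous, the limit is an equilibrium. The sequence $(\tau_i)$ was arbitrary, which proves the claim. ∎

The exponent $d$ cannot be improved. Take $f\equiv-1$, $\Phi\equiv0$, $\varphi=0$ and $g=0$. The first component of the residual is then $|u-u_h|_1$, where $u\in H_0^1(\Omega)$ solves $\Delta u=1$. Testing with element bubbles and using Jensen's inequality gives, on every mesh,
$$|u-u_h|_1^2\gtrsim\sum_E|E|^{1+2/d}\gtrsim(\#\mathcal T)^{-2/d}.$$

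### 4.2 Dörfler Marking without Memory

We now keep the discretization and the estimator, but mark only $\mathcal M_\ell:=\mathcal D_\ell$.

**Theorem 10.** *Let $d=2$ and $S_0^1(\mathcal T_0)\ne\{0\}$. Let $\theta,\kappa\in(0,1)$ and the initial $\gamma>0$ be arbitrary. There are data satisfying (A) with $M=1$, a selection of discrete solutions and tolerances $\tau_i\to0$ such that the algorithm without memory cannot stop at tolerance $\tau_i$ before the mesh has $\tau_i^{-3+1/i}$ elements.*

*Proof.* Take $\Phi\equiv0$, $\varphi=0$ and $g=0$, so that $T_h=\psi_h=0$. We first prescribe the load $f_\ell$ of each step and construct the map $f$ afterwards. In this proof constants may depend on $\theta$.

If $f_\ell$ is orthogonal to the affine functions on each element, then $u_h=0$, $p=0$, $\rho=0$ and $\eta(E)=h_E\|f_\ell\|_E$. Any prescribed indicators can thus be produced by a load with
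$$\|f_\ell\|^2=\sum_E\eta(E)^2/h_E^2 .\tag{18}$$
We use two properties of the closure [BDD04, Stv08]. If marking $E$ creates $E'$, then the generation of $E'$ exceeds that of $E$ by at most one, and $\operatorname{dist}(E,E')\lesssim h_{E'}$.

*Step 1: one round.* Start from any mesh and let $\varepsilon$ be sufficiently small. We construct finitely many loads with $\|f_\ell\|^2\le\frac12$ and $\eta_\ell=2\varepsilon$ that lead to at least $c\varepsilon^{-3}$ elements.

First put the whole estimator on a single element of lowest generation, and repeat. This leads to a uniform refinement of $\mathcal T_0$ with $4\varepsilon\le h\lesssim\varepsilon$. By (18), these loads satisfy $\|f_\ell\|^2\le\frac14$.

Fix three disjoint closed discs in $\Omega$, independent of $\varepsilon$. The first contains $n_1\simeq\varepsilon^{-2}$ elements. In the second, choose $n_2\simeq\varepsilon^{-2}$ elements so far apart that refining one does not affect the others. Put
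$$t^2:=\frac{8(1-\theta)\varepsilon^2}{n_1+1}\simeq\varepsilon^4,\qquad n_3:=\lfloor c'/\varepsilon\rfloor$$
with a small constant $c'>0$.

Suppose that the mesh has fewer than $c\varepsilon^{-3}$ elements. For small $c$, the elements of area less than $\varepsilon^3$ then cover at most a quarter of the third disc. Since $h\lesssim\varepsilon$, that disc contains $n_3$ elements of area at least $\varepsilon^3$. Assign the following squared indicators, and zero elsewhere:

- $t^2/2$ to each of the $n_1$ elements in the first disc;
- $4\theta\varepsilon^2-(n_3-\frac12)t^2$ to one chosen element of the second disc that has not been used before;
- $t^2$ to each of the $n_3$ elements in the third disc.

Then $\eta^2=4\varepsilon^2$. By (18), $\|f_\ell\|^2\le\frac14+n_3t^2\varepsilon^{-3}\le\frac12$.

For small $\varepsilon$, the element in the second disc has the largest indicator. The $n_3$ largest squared indicators sum to $\theta\eta^2-t^2/2$, and the $n_3+1$ largest to $\theta\eta^2+t^2/2$. Hence $\mathcal D_\ell$ consists of that element and the $n_3$ elements in the third disc. The first disc is not refined. The step can be repeated $n_2$ times, unless the mesh reaches $c\varepsilon^{-3}$ elements earlier. Since $n_2n_3\simeq\varepsilon^{-3}$, the claim follows after decreasing $c$.

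*Step 2: infinitely many rounds.* Perform rounds $i=1,2,\dots$ with parameters $\varepsilon_i$, and divide the loads of round $i$ by $i$. This does not change the marking. Choose $\varepsilon_i$ so small that $\tau_i:=\varepsilon_i/i$ decreases and $c\varepsilon_i^{-3}\ge\tau_i^{-3+1/i}$. Then $f_\ell\to0$, and the estimator is at least $2\tau_i$ throughout the first $i$ rounds.

*Step 3: the feedback.* Add a small positive constant $s_\ell\to0$ to $f_\ell$. The corresponding discrete solution $u_\ell$ is nonzero and proportional to $s_\ell$. The inequalities that determine $\mathcal D_\ell$ are strict, so the marking is unchanged for small $s_\ell$. We can also arrange that $\rho\le\kappa\eta$, that $\eta>\tau_i$ in round $i$, and that
$$\|f_\ell+s_\ell\|\le1,\qquad|u_{\ell+1}|_1\le\tfrac14|u_\ell|_1.$$
Define
$$f(u):=\sum_\ell\Big(1-\frac{2|u-u_\ell|_1}{|u_\ell|_1}\Big)^+(f_\ell+s_\ell).$$
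The summands have disjoint supports and tend to zero uniformly. Thus $f$ is continuous and bounded by one. Since $f(u_\ell)=f_\ell+s_\ell$, each $(u_\ell,0,0)$ solves (5) on $\mathcal T_\ell$. ∎

## 5 Conclusion

For the class (1), an adaptive method reduces the best response residual with the optimal number of elements, without any assumption on the solution set. Only estimates for frozen problems are needed, because the accounts replace all relations between successive iterates. For the same reason the regularization parameter may change along the way and the dual fields may be computed globally.

The results bound the size of the final mesh. They do not bound the cost of solving (5), and the number of refinement steps is bounded only by the number of elements. Moulds with kinks and slit domains, which occur in computations, are outside our assumptions. It would also be desirable to replace the data term in (7) by an oscillation, which would permit coarser meshes in the contact set.

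## A Appendix

*Proof of Lemma 9.* Let $s:=2/5$. Let $r$ denote the distance to the corners of $\Omega$ if $d=2$, and to its edges if $d=3$. On Lipschitz domains, the homogeneous Dirichlet and Neumann problems with $L^2$-data are $H^{1+s}$-regular for $s<1/2$ [Sav98]. Thus $|\nabla y|_{H^s(\Omega)}\lesssim\|\Delta y\|$.

Cover $\Omega$ by balls $B$ with the following properties. The radius $R$ is comparable to $r$ on the doubled ball $2B$, the doubled balls have bounded overlap, and $B':=2B\cap\Omega$ is a ball or a half-ball. Apply local $H^2$-regularity to $y-\pi$, where $\pi$ is affine and $y-\pi$ has vanishing mean and mean gradient on $B'$. This gives
$$R\|D^2y\|_{B\cap\Omega}\lesssim R\|\Delta y\|_{B'}+|y-\pi|_{1,B'}\lesssim R\|\Delta y\|_{B'}+R^s|\nabla y|_{H^s(B')}.$$
On a half-ball, the boundary datum of $y-\pi$ on the flat part is affine or constant. By the trace theorems and the equivalence of norms in finite dimensions, it is controlled by the middle expression. Dividing by $R^s$, squaring and summing over the balls yields
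$$\|r^{1-s}D^2y\|\lesssim\|\Delta y\|.$$

Put $r_E:=\max_Er$, and call a simplex *coarse* if $h_E>\varepsilon r_E^{1-s}$. The coarse simplices of a generation of size $H$ lie in the set $\{r\lesssim(H/\varepsilon)^{5/3}\}$. Their number is therefore at most
$$CH^{-d}\min\{1,(H/\varepsilon)^{10/3}\}.$$
Since $10/3>d$, the sum over all generations is at most $C\varepsilon^{-d}$. Starting from $\mathcal T_0$, mark coarse elements until none is left. By (2), the resulting mesh $\mathcal T^\circ$ satisfies $N(\mathcal T^\circ)\lesssim\varepsilon^{-d}$. Since $r$ is bounded, also $h^\circ\lesssim\varepsilon$.

Let $E\in\mathcal T^\circ$. If $r_E\le2\operatorname{diam}E$, then $h_E^s\lesssim\varepsilon$, and the fractional Poincaré inequality gives
$$\|\nabla y-\Pi_0\nabla y\|_E\lesssim\varepsilon|\nabla y|_{H^s(E)}.$$
Otherwise $r\ge r_E/2$ on $E$, and
$$\|\nabla y-\Pi_0\nabla y\|_E\lesssim h_E\|D^2y\|_E\lesssim\varepsilon\|r^{1-s}D^2y\|_E .$$
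The localization theorem of [Vee16] states that
$$\operatorname{app}(y;\mathcal T^\circ)^2\lesssim\sum_{E\in\mathcal T^\circ}\|\nabla y-\Pi_0\nabla y\|_E^2 .$$
Summing the local bounds proves the assertion. ∎
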